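\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{Reproducing Bayesian prediction with\\conditionally identically distributed recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(X_n)$ be a sequence of observations and $Q$ the exchangeable law which a prior assigns to it. Berti, Dreassi, Leisen, Pratelli and Rigo proposed replacing the prior by predictive distributions which (i) make $(X_n)$ conditionally identically distributed (c.i.d.) and (ii) obey a simple recursion. We study how much is lost in this way. First, every dominated recursive strategy has an exactly c.i.d.\ version, with the same states and the same martingale posterior. This version is close to $Q$ in total variation, on the whole infinite sequence, whenever the original strategy is close to $Q$ in relative entropy. The result is nonparametric. It covers, for instance, every prior on the positive H\"older densities on $[0,1]^m$ of order greater than $m/2$. Second, we find the exact cost of (ii) in regular $d$-dimensional models for continuous data. Suppose $N_n$ states are available at time $n$. If $\sum_n nN_n^{-2/d}<\infty$, c.i.d.\ strategies come arbitrarily close to $Q$ in total variation. If the series diverges, every strategy, c.i.d.\ or not, is singular with respect to $Q$. Exchangeable strategies with finitely many states are singular in both cases.

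\medskip
\noindent{\bf MSC:} Primary 62F15, 62M20, 60G25; secondary 60G09, 60G30.

\noindent{\bf Keywords:} Bayesian nonparametrics, Conditional identity in distribution, Finite memory, Martingale posterior, Predictive distribution, Total variation distance.
\end{abstract}

\section{Introduction}

A forecaster observes $X_1,X_2,\ldots$ one at a time and, after each observation, announces a probability distribution for the next one. The observations take values in a Borel subset $S$ of a Polish space, with Borel $\sigma$-field $\mathcal B$. The sequence $\sigma=(\sigma_0,\sigma_1,\ldots)$ of her announcements, where $\sigma_n$ depends measurably on $(X_1,\ldots,X_n)$, is called a {\em strategy}. By the Ionescu-Tulcea theorem, $\sigma$ determines a law $P_\sigma$ for the whole sequence.

The classical way to obtain a strategy is to choose a prior $\pi$ on the probability measures on $\mathcal B$ and to let
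\begin{gather*}
Q=\int p^\infty\,\pi(dp),\qquad \beta_n=Q(X_{n+1}\in\cdot\mid X_1,\ldots,X_n).
\end{gather*}
Outside a few special models, $\beta_n$ depends on the entire sample.

\subsection{Motivations}

Berti, Dreassi, Leisen, Pratelli and Rigo \cite{BDLPR} suggest assigning $\sigma$ directly, under two requirements:
\begin{itemize}
\item[(i)] $(X_n)$ is conditionally identically distributed (c.i.d.) under $P_\sigma$;
\item[(ii)] the predictions are updated by a simple recursion.
\end{itemize}
They construct two such families, based on refining partitions and on stable laws. Other examples are in \cite{BDPR,REV,FHW,FP,HMW}. In each of them, the update has a special algebraic form which makes (i) true.

It is natural to ask whether (i)-(ii) leave enough room to predict as well as a Bayesian with a given model and a given prior. There are reasons for doubt. The Cauchy strategy of \cite{BDLPR} stores one real number, but this number is linear in the data and cannot learn the location of a Cauchy sample. Conversely, recursions which do learn efficiently, such as the plug-in stochastic gradient rules of \cite{FY,HW}, are generally not c.i.d. This has motivated weaker versions of (i); see \cite{BC}.

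We study the question under a demanding criterion, the total variation distance $\norm{P_\sigma-Q}$ on $S^\infty$. If it is small, no test based on the infinite data sequence can tell the two forecasters apart with appreciable probability.

\subsection{Recursive strategies}

We need a formal version of (ii). A {\em recursive strategy} $\tau$ consists of
\begin{itemize}
\item standard Borel state spaces $\W_0,\W_1,\ldots$, with $\W_0$ a singleton;
\item probability measures $\tau_n(w)$ on $\mathcal B$, measurable in $w\in\W_n$;
\item kernels $\Phi_n$ from $\W_n\times S$ to $\W_{n+1}$.
\end{itemize}
In state $W_n$, the forecaster announces $\tau_n(W_n)$, observes $X_{n+1}$, and draws $W_{n+1}$ from $\Phi_n(W_n,X_{n+1})$. We call $\tau$ {\em pure} if each $\Phi_n$ is a deterministic map.

Two laws for $(X_n,W_n)_{n\ge1}$ are attached to $\tau$. Under $P_\tau$, each observation is drawn from the announced distribution. Under $Q_\tau$, the observations have law $Q$ and the states are updated by the same kernels. Define
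\begin{gather*}
\Delta(\tau)=\norm{P_\tau-Q_\tau}\qquad\text{and}\qquad
\mathcal E(\tau)=\KL(P_\tau\mid Q_\tau)=\sum_{n\ge0}E_{P_\tau}\KL\bigl(\tau_n(W_n)\mid\beta_n\bigr),
\end{gather*}
where $\KL$ is relative entropy. Thus $\mathcal E(\tau)$ is the cumulative error of $\tau$ when it runs on its own simulated data, as in predictive resampling \cite{FHW}. A pure $\tau$ is a strategy in the ordinary sense, and then $\Delta(\tau)$ is just $\norm{P_\tau-Q}$ on $S^\infty$. In all cases, at each time, the two conditional laws of the entire future are at expected distance at most $2\Delta(\tau)$.

\subsection{Our contribution}

Our first result is that condition (i) can be added to condition (ii) without enlarging the state. To each dominated recursive strategy $\tau$ we associate a {\em coherent version} $\tau^*$, which is exactly c.i.d. It announces the mean of the martingale posterior of $\tau$, and it uses the update of $\tau$ after occasionally replacing an observation by a simulated one. Theorem \ref{main1} states that
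\begin{gather*}
\Delta(\tau^*)\longrightarrow0\quad\text{as}\quad\mathcal E(\tau)\longrightarrow0,\qquad\text{uniformly over all }\tau.
\end{gather*}
Nothing is assumed about the state spaces or the updates. The prior is only required to learn the density at a rate slightly faster than $n^{-1/4}$. The key fact is an entropy inequality, valid for every prior, which bounds the total failure of (i) by $\mathcal E(\tau)$; see Lemma \ref{hardy}.

Our second result settles the question for regular $d$-dimensional models with continuous data. Let $(N_n)$ be nondecreasing, and consider the strategies with finite state spaces and at most $N_n$ states at all large times $n$. By Theorems \ref{main2} and \ref{main3}, the infimum of $\Delta$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $\sum_n nN_n^{-2/d}<\infty$ & $\sum_n nN_n^{-2/d}=\infty$\\[2pt]\hline
all strategies & 0 & 1\\
pure c.i.d.\ strategies & 0 & 1\\
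pure exchangeable strategies & 1 & 1
\end{tabular}
\end{center}
For instance, $n^d(\log n)^b$ states suffice if and only if $b>d/2$. Since exchangeability is equivalent to (i) plus stationarity \cite{K}, the obstruction in the last row is due entirely to stationarity.

As regards earlier work, Fong and Yiu \cite{FY} prove a Bernstein-von Mises theorem for the plug-in recursion which we round in Section \ref{param}, and Ohn \cite{O} bounds the predictive risk of approximate online posteriors. On the side of memory, Hayashi and Tan \cite{HT} show that about $n^{d/2}$ states suffice to compress a sample which is available all at once. Lower bounds of polynomial order for one-pass algorithms are known for the coin problem \cite{BGW,BGZ}, and Wu, Wang and Deng \cite{WWD} bound the Fisher information about a Gaussian mean which a finite-state recursion can retain; see also the survey \cite{BOS}. To our knowledge, neither the approximation of $Q$ by exactly c.i.d.\ recursions nor the series test has appeared before.

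\section{Preliminaries}

\subsection{Further notation}

We fix a probability measure $\lambda$ on $\mathcal B$ and identify a measure $p\ll\lambda$ with its density. The prior is assumed to be carried by such measures. A strategy is {\em dominated} if $\tau_n(w)\ll\lambda$ for all $n$ and $w$. Densities are always taken jointly measurable. We let
\begin{gather*}
\norm{p-q}=\sup_A\abs{p(A)-q(A)},\qquad H^2(p,q)=\int(p^{1/2}-q^{1/2})^2,\qquad D(p,q)=\int(p^{1/4}-q^{1/4})^4,
\end{gather*}
the integrals being computed with any dominating measure. The functions $H^2$, $D$ and $\KL$ are jointly convex, $H$ and $D^{1/4}$ are distances, and
\begin{gather*}
\norm{p-q}\le H(p,q),\qquad D\le H^2\le\KL.
\end{gather*}
We write $\F_n=\sigma(X_1,W_1,\ldots,X_n,W_n)$, and often $\tau_n$ for $\tau_n(W_n)$. The letters $C$ and $c$ denote positive constants which may change from line to line.

\subsection{Conditional identity in distribution}\label{cid}

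A recursive strategy is {\em c.i.d.}\ if $\tau_n(W_n)(A)$ is an $(\F_n)$-martingale under $P_\tau$ for each $A\in\mathcal B$. Equivalently, given $\F_n$, the variables $X_{n+1},X_{n+2},\ldots$ have the same law. This is the notion of \cite{BPR}. It implies (i), and coincides with (i) if $\tau$ is pure.

For $x\in S^\infty$, let $\mu(x)$ be the weak limit of $n^{-1}\sum_{i\le n}\delta_{x_i}$ if the limit exists and is absolutely continuous with respect to $\lambda$. Otherwise, let $\mu(x)=\lambda$. The map $\mu$ is shift invariant. Under $Q$, the law of $\mu$ is $\pi$, and the observations are i.i.d.\ with law $\mu$ given $\mu$. Following \cite{FHW}, the conditional law of $\mu$ given $\F_n$ under $P_\tau$ is the {\em martingale posterior} of $\tau$.

If $\tau_n$ converges weakly $P_\tau$-a.s., the empirical measures have the same limit a.s. This follows from the strong law for bounded martingale differences, applied to a countable convergence determining class.

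\subsection{Comparing two laws through their predictives}

The next lemma is classical; see \cite{KLS} and \cite[Chaps.\ IV-V]{JS}.

\begin{lem}\label{hell}
Let $P$ and $P'$ be laws of a sequence $(\xi_n)$ with values in standard Borel spaces, each specified by its transition kernels. Let $H_n$ be the Hellinger distance between the two conditional laws of $\xi_{n+1}$ given $\xi_1,\ldots,\xi_n$, and let $\Sigma=\sum_{n\ge0}H_n^2$.
\begin{itemize}
\item[(a)] $\norm{P-P'}\le P(\Sigma>\eta)+3\sqrt\eta$ for each $\eta>0$.
\item[(b)] If $P(\Sigma=\infty)=1$, then $P$ and $P'$ are singular.
\item[(c)] If $P\ll P'$ on $\sigma(\xi_1,\ldots,\xi_n)$ for each $n$, then $P\ll P'$ if and only if $P(\Sigma<\infty)=1$.
\end{itemize}
\end{lem}

\begin{proof}
Part (c) is the theorem of \cite{KLS}. For the rest, let $L_n^2$ be the density with respect to $P$ of the absolutely continuous part of $P'$ on $\sigma(\xi_1,\ldots,\xi_n)$. Under $P$, the sequence $L_n^2$ is a supermartingale, so that $E\sup_nL_n\le2$, and the conditional mean of $L_{n+1}$ is $L_n(1-H_n^2/2)$. If $\zeta$ is the first $n$ such that $\sum_{k\le n}H_k^2>\eta$, then
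\begin{gather*}
E(1-L_{n\wedge\zeta})^2\le2(1-EL_{n\wedge\zeta})=E\sum_{k<n\wedge\zeta}L_kH_k^2\le2\eta.
\end{gather*}
Since $1-z^2\le2\abs{1-z}$, we get $P(B)-P'(B)\le P(\zeta<\infty)+2\sqrt{2\eta}$ for $B\in\sigma(\xi_1,\ldots,\xi_n)$. This proves (a). Similarly, $E\sum_kL_kH_k^2\le2$. Hence $L_n\to0$ a.s.\ on $\{\Sigma=\infty\}$, which proves (b).
\end{proof}

\section{The coherent version of a recursive strategy}\label{coh}

Given two densities $q$ and $r$, let $\alpha_{q,r}$ be the following kernel on $S$. A point $x$ is kept with probability $1\wedge(r(x)/q(x))$, and is otherwise replaced by a draw from the density proportional to $(r-q)^+$. (It is always kept if $q(x)=0$ or if $q=r$ a.e.) This is the usual maximal coupling, and
\begin{gather}\label{rev}
q(dx)\,\alpha_{q,r}(x)(dy)=r(dy)\,\alpha_{r,q}(y)(dx).
\end{gather}

Let $\tau$ be a dominated recursive strategy. For $w\in\W_n$, run $\tau$ on its own data from state $w$ at time $n$, and let $\kappa_n(w)$ be the expectation of $\mu(X_{n+1},X_{n+2},\ldots)$. Then $\kappa_n(w)\ll\lambda$ and
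\begin{gather}\label{kappa}
\kappa_n(W_n)=E_{P_\tau}(\mu\mid\F_n).
\end{gather}
The {\em coherent version} $\tau^*$ has the same state spaces as $\tau$. In state $w\in\W_n$, it
\begin{itemize}
\item announces $\kappa_n(w)$ and observes $X_{n+1}$;
\item draws $Y_{n+1}$ from $\alpha_{\kappa_n(w),\tau_n(w)}(X_{n+1})$;
\item draws the next state from $\Phi_n(w,Y_{n+1})$.
\end{itemize}

\begin{thm}\label{exact}
The strategy $\tau^*$ is c.i.d. Moreover, $(\mu,W_1,W_2,\ldots)$ has the same law under $P_{\tau^*}$ and $P_\tau$. In particular, the two martingale posteriors are the same function of the state.
\end{thm}

\begin{proof}
Let $\mathbf P$ be the law of $(X_n,Y_n,W_n)_{n\ge1}$ when $\tau^*$ runs on its own data. By \eqref{rev}, $\mathbf P$ is also obtained by drawing $(Y_n,W_n)_{n\ge1}$ from $P_\tau$ and then drawing, independently,
\begin{gather}\label{back}
X_{n+1}\sim\alpha_{\tau_n,\kappa_n}(Y_{n+1}),\qquad n\ge0.
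\end{gather}
By \eqref{kappa}, $\kappa_n(W_n)$ is therefore a martingale under $\mathbf P$, and it converges weakly to $\mu(Y)$ a.s. By Subsection \ref{cid}, $\mu(X)=\mu(Y)$ a.s.
\end{proof}

\begin{ex}\textbf{(Stable location models).}\label{stable}
Let $f$ be a symmetric stable density on $\R$, with Fisher information $I$, and let $g=-f'/(If)$. Take $\lambda$ equivalent to Lebesgue measure, $W_0=0$, and
\begin{gather*}
\tau_n(w)=f(\cdot-w),\qquad W_{n+1}=W_n+g(X_{n+1}-W_n)/(n+1).
\end{gather*}
Then $\kappa_n(w)$ is the law of $w+\xi_0+\sum_{k>n}g(\xi_k)/k$, where the $\xi_k$ are i.i.d.\ with density $f$. In the standard Cauchy case, $g(x)=4x/(1+x^2)$ and $\kappa_n(w)$ has characteristic function $e^{iuw-\abs u}\prod_{k>n}J_0(2u/k)$, where $J_0$ is the Bessel function.
\end{ex}

The issue is whether $\tau^*$ still predicts well on data from $Q$. It may replace infinitely many observations, and each replacement affects all later states. We need the following condition on the prior:
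\begin{gather}\label{rate}
\sum_nD(\beta_n,\mu)<\infty\qquad Q\text{-a.s.}
\end{gather}

\begin{thm}\label{main1}
Suppose \eqref{rate} holds.
\begin{itemize}
\item[(a)] For each $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$ and $\pi$, such that $\Delta(\tau^*)<\epsilon$ for every dominated recursive strategy $\tau$ with $\mathcal E(\tau)<\delta$.
\item[(b)] If $\lambda$ is diffuse and the state spaces are finite, $\tau^*$ can be replaced in (a) by a pure c.i.d.\ strategy with the same states and the same martingale posterior.
\item[(c)] If $\pi$ is carried by strictly positive densities, then $P_{\tau^*}\ll Q_{\tau^*}$ whenever $\mathcal E(\tau)<\infty$.
\end{itemize}
\end{thm}

In case (c), by \cite{BD}, the predictions of $\tau^*$ for the entire future merge in total variation with the Bayesian ones, $P_{\tau^*}$-a.s.

The proof requires four lemmas. The first holds for any prior. Its idea, to reveal the limit $\mu$ at time zero, is akin to the link between enlargement of filtrations and Hardy's inequality found in \cite{JY}.

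\begin{lem}\label{hardy}
For every dominated recursive strategy, $\sum_nE_{P_\tau}\KL(\tau_n\mid\kappa_n)\le\mathcal E(\tau)$.
\end{lem}

\begin{proof}
Assume $\mathcal E(\tau)<\infty$ and let $\tau_n^\mu=P_\tau(X_{n+1}\in\cdot\mid\F_n,\mu)$. The corresponding conditional law under $Q_\tau$ is $\mu$. Since $\mu$ is a function of the data, the chain rule for the sequence $(\mu,X_1,W_1,X_2,\ldots)$ gives
\begin{gather*}
\mathcal E(\tau)\ge\sum_nE_{P_\tau}\KL(\tau_n^\mu\mid\mu).
\end{gather*}
Under $P_\tau$, the conditional mean of the pair $(\tau_n^\mu,\mu)$ given $\F_n$ is $(\tau_n,\kappa_n)$. Joint convexity concludes the proof.
\end{proof}

In particular, if $\mathcal E(\tau)<\infty$, the expected number of replacements up to time $n$ under $\mathbf P$ is $\sum_{k<n}E\norm{\tau_k-\kappa_k}=o(\sqrt n)$.

The next lemma measures the failure of \eqref{rev} when the input has a third density $p$.

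\begin{lem}\label{step}
Let $h(p,q,r)$ be the squared Hellinger distance between $p(dx)\,\alpha_{q,r}(x)(dy)$ and $p(dy)\,\alpha_{r,q}(y)(dx)$. Let $\rho=\abs{q-r}/(q\vee r)$, with $0/0=0$. For a universal constant $C$,
\begin{gather*}
h(p,q,r)\le2\int\rho\,p\qquad\text{and}\qquad h(p,q,r)\le C\bigl\{H^2(q,r)+D(p,q)+D(p,r)\bigr\}.
\end{gather*}
\end{lem}

\begin{proof}
Assume $\norm{q-r}>0$. The two laws are at total variation distance $\int_{q>r}\rho p$ and $\int_{q<r}\rho p$ from the image of $p$ on the diagonal. Since $H^2\le2\norm\cdot$, the first bound follows.

On the diagonal, the two laws have densities $p(1-\rho1_{\{q>r\}})$ and $p(1-\rho1_{\{q<r\}})$. Off the diagonal, they have densities $p(x)/q(x)$ and $p(y)/r(y)$ with respect to the measure
\begin{gather*}
\norm{q-r}^{-1}(q-r)^+(x)\,(r-q)^+(y)\,\lambda(dx)\,\lambda(dy).
\end{gather*}
Let $s=q\vee r$. Comparing the square roots of both ratios with 1, we obtain
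\begin{gather*}
h(p,q,r)\le\int\rho^2p+2\int\rho(\sqrt p-\sqrt s)^2\le2\int\rho^2s+4\int\rho(\sqrt p-\sqrt s)^2.
\end{gather*}
If $z=p^{1/4}-s^{1/4}$, then
\begin{gather*}
\rho(\sqrt p-\sqrt s)^2=\rho z^2(z+2s^{1/4})^2\le2z^4+8\rho z^2\sqrt s\le6z^4+4\rho^2s.
\end{gather*}
Finally, $\int\rho^2s\le4H^2(q,r)$ and $\int z^4\le D(p,q)+D(p,r)$.
\end{proof}

For a dominated recursive strategy, define
\begin{gather*}
a_n=H^2(\tau_n,\beta_n)+H^2(\kappa_n,\beta_n)\qquad\text{and}\qquad\Lambda=\sum_{n\ge0}a_n.
\end{gather*}

\begin{lem}\label{repair}
Suppose \eqref{rate} holds. Along any sequence of dominated recursive strategies $\tau$ such that $\Lambda\to0$ in $Q_\tau$-probability, one has $\Delta(\tau^*)\to0$.
\end{lem}

\begin{proof}
We compare three laws of $\bigl(\mu,(X_n,Y_n,W_n)_{n\ge1}\bigr)$.
\begin{itemize}
\item Under $\mathbf P$, $(Y,W)$ has law $P_\tau$, $\mu=\mu(Y)$, and $X$ is drawn by \eqref{back}.
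\item Under $\mathbf R$, $(Y,W)$ has law $Q_\tau$, $\mu=\mu(Y)$, and $X$ is drawn by \eqref{back}.
\item Under $\mathbf Q$, $X$ has law $Q$, $\mu=\mu(X)$, and $(Y,W)$ is produced from $X$ by $\tau^*$.
\end{itemize}
The $(X,W)$-marginals of $\mathbf P$ and $\mathbf Q$ are $P_{\tau^*}$ and $Q_{\tau^*}$. Also, $\norm{\mathbf P-\mathbf R}=\Delta(\tau)$, which tends to 0 by Lemma \ref{hell}(a). It remains to show that $\norm{\mathbf R-\mathbf Q}\to0$.

Reveal $\mu$ first. Its law is $\pi$ under both $\mathbf R$ and $\mathbf Q$. Given $\mu$ and the past, the two laws of $(X_{n+1},Y_{n+1})$ are those of Lemma \ref{step}, and $W_{n+1}$ is then drawn from the same kernel. Hence the squared Hellinger distance of this step is $b_n=h(\mu,\kappa_n,\tau_n)$. We estimate it under $\mathbf R$, evaluating $\beta_n$, $a_n$ and $\Lambda$ along $(Y,W)$. The second bound of Lemma \ref{step} and the triangle inequality give
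\begin{gather}\label{bn}
b_n\le C\bigl\{a_n+D(\beta_n,\mu)\bigr\}.
\end{gather}
Let $\rho_n=\abs{\kappa_n-\tau_n}/(\kappa_n\vee\tau_n)$. The conditional mean of $\mu$ given $(Y_k,W_k)_{k\le n}$ is $\beta_n$, so the first bound gives
\begin{gather*}
E_{\mathbf R}\,b_n\le2E_{\mathbf R}\int\rho_n\beta_n\le2E_{\mathbf R}\int\bigl(\abs{\kappa_n-\tau_n}+\abs{\beta_n-\tau_n}\bigr)\le C\,E_{\mathbf R}\sqrt{a_n}.
\end{gather*}
Since $a_n\le4$, this tends to 0 for fixed $n$. Now, for each $k$,
\begin{gather*}
\sum_nb_n\le\sum_{n<k}b_n+C\Lambda+C\sum_{n\ge k}D(\beta_n,\mu).
\end{gather*}
The first two terms tend to 0 in probability. The law of the third does not depend on $\tau$, and by \eqref{rate} this term is small in probability for large $k$. Thus $\sum_nb_n\to0$ in $\mathbf R$-probability, and Lemma \ref{hell}(a) applies.
\end{proof}

Finally, we remove the randomization.

\begin{lem}\label{pure}
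Let $\lambda$ be diffuse, let $\sigma$ be a dominated c.i.d.\ strategy with finite state spaces, and let $\eta>0$. There is a pure c.i.d.\ strategy $\sigma'$, with the same states and announcements, such that $(W_n)$ has the same law under $P_{\sigma'}$ and $P_\sigma$ and $\Delta(\sigma')\le\Delta(\sigma)+4\eta$.
\end{lem}

\begin{proof}
For each $n$, take a finite partition $\mathcal A_n$ of $S$ and write $\bar p=E_\lambda(p\mid\mathcal A_n)$. By martingale convergence, $\mathcal A_n$ can be chosen so that $\int\norm{p-\bar p}\,\pi(dp)$ and all the $\norm{\sigma_n(w)-\overline{\sigma_n(w)}}$ are less than $\eta2^{-n-1}$.

By the Dvoretzky-Wald-Wolfowitz theorem \cite{DWW}, a kernel into a finite set can be replaced by a map without changing its integrals against finitely many finite diffuse measures. So, if $\Phi_n$ is the update of $\sigma$, there are maps $\Phi_n'$ such that
\begin{gather*}
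\int_A1_{\{\Phi_n'(w,x)=w'\}}\,q(x)\,\lambda(dx)=\int_A\Phi_n(w,x)(\{w'\})\,q(x)\,\lambda(dx)
\end{gather*}
for all $w,w'$, all $A\in\mathcal A_n$, and $q\in\{1,\sigma_n(w)\}$. Let $\sigma'$ use these maps. The case $q=\sigma_n(w)$ shows that the transition probabilities of the states are unchanged. Hence $\sigma'$ is c.i.d.

Modify the four laws $P_\sigma,Q_\sigma,P_{\sigma'},Q_{\sigma'}$ by drawing $X_{n+1}$ from $\overline{\sigma_n(W_n)}$ or $\bar\mu$ instead of $\sigma_n(W_n)$ or $\mu$. Each law moves by at most $\eta$. Denote the new laws by a bar, and consider the sequence of cells and states. By the case $q=1$, it has the same law under $\bar P_{\sigma'}$ and $\bar P_\sigma$, and the same law under $\bar Q_{\sigma'}$ and $\bar Q_\sigma$. Given this sequence, the observations have the same conditional law under $\bar P_{\sigma'}$ and $\bar Q_{\sigma'}$. Therefore $\norm{\bar P_{\sigma'}-\bar Q_{\sigma'}}\le\norm{\bar P_\sigma-\bar Q_\sigma}$.
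\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Since $a_n\le3H^2(\tau_n,\beta_n)+2H^2(\tau_n,\kappa_n)$, Lemma \ref{hardy} gives $E_{P_\tau}\Lambda\le5\,\mathcal E(\tau)$. Hence
\begin{gather*}
Q_\tau(\Lambda>\eta)\le5\,\mathcal E(\tau)/\eta+\sqrt{\mathcal E(\tau)}\qquad\text{for all }\eta>0.
\end{gather*}
Part (a) follows from Lemma \ref{repair}. Part (b) follows from Lemma \ref{pure}, since $\mu=\lim_n\kappa_n(W_n)$ a.s.

As to (c), we use the notation of Lemma \ref{repair}. Finite entropy gives $\mathbf P\ll\mathbf R$. So the $\mathbf P$-law of $\mu$ is absolutely continuous with respect to $\pi$, and each later kernel of $\mathbf P$ is a.s.\ absolutely continuous with respect to that of $\mathbf R$. It also gives no mass to the set where the density $\tau_n$ vanishes at $Y_{n+1}$. Outside this set, the kernel of $\mathbf R$ is absolutely continuous with respect to that of $\mathbf Q$, by \eqref{rev} and the positivity of $\mu$. Thus $\mathbf P\ll\mathbf Q$ on each finite horizon.

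By Lemma \ref{hell}(c), the squared Hellinger distances between the kernels of $\mathbf P$ and $\mathbf R$ are $\mathbf P$-a.s.\ summable. So are the $b_n$, by \eqref{rate}, \eqref{bn} and $E_{P_\tau}\Lambda<\infty$. The triangle inequality and Lemma \ref{hell}(c) yield $\mathbf P\ll\mathbf Q$.
\end{proof}

Condition \eqref{rate} can be checked without studying the posterior.

\begin{ex}\textbf{(Nonparametric priors).}
Suppose $\pi$ is carried by countably many measurable sets $\mathcal D_j$, and that for each $j$ there are nonnegative estimators $\hat p_n$ such that
\begin{gather*}
\sum_n\,\sup_{p\in\mathcal D_j}E_pD(\hat p_n,p)<\infty.
\end{gather*}
Then \eqref{rate} holds. In fact, let $Q^j$ and $\beta_n^j$ correspond to the prior $\pi(\cdot\mid\mathcal D_j)$. Under $Q^j$, convexity gives $ED(\beta_n^j,\hat p_n)\le ED(\mu,\hat p_n)$, and so $\sum_nD(\beta_n^j,\mu)<\infty$ a.s. Since $Q^j\ll Q$, Lemma \ref{hell}(c) gives $\sum_nH^2(\beta_n^j,\beta_n)<\infty$ a.s.\ as well.

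For instance, let $\lambda$ be Lebesgue measure on $[0,1]^m$. On a H\"older ball of order $s$, projection estimators satisfy $E_p\int(\hat p_n-p)^4=O(n^{-4s/(2s+m)})$; see e.g.\ \cite[Chap.\ 5]{GN}. If $p\ge c>0$, then $D(\hat p_n^+,p)\le c^{-3}\int(\hat p_n-p)^4$. Hence \eqref{rate} holds for {\em every} prior carried by strictly positive densities which are H\"older of some order $s>m/2$. This includes logistic Gaussian processes with sufficiently smooth paths, and Dirichlet mixtures of smooth positive kernels indexed by a compact set.
\end{ex}

\section{Predictions in regular parametric models}\label{param}

In this section and the next, $\lambda$ is diffuse, $\Theta\subset\R^d$ is open, and $\{p_\theta:\theta\in\Theta\}$ is a family of strictly positive densities. With $\ell_\theta=\log p_\theta$, we assume:
\begin{itemize}
\item[(M1)] distinct parameters give distinct measures, and $\theta\mapsto\ell_\theta(x)$ is $C^2$ for each $x$;
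\item[(M2)] each point of $\Theta$ is the center of a ball $B$ such that
\begin{gather*}
\int\sup_{\theta\in B}\bigl(1+\abs{\nabla\ell_\theta}+\abs{\nabla^2\ell_\theta}\bigr)^4\,\sup_{\theta\in B}p_\theta\,d\lambda<\infty;
\end{gather*}
\item[(M3)] the Fisher information $I(\theta)$ is nonsingular for each $\theta$.
\end{itemize}
The prior $\pi$ is any probability on $\Theta$ with a Lebesgue density. We fix a nondecreasing sequence $(N_n)$ of positive integers. Let $\mathcal R$ be the class of recursive strategies whose state spaces are finite and satisfy $\operatorname{card}\W_n\le N_n$ for all large $n$.

\begin{thm}\label{main2}
If $\sum_nnN_n^{-2/d}<\infty$, then for each $\epsilon>0$ there is a pure c.i.d.\ strategy $\sigma\in\mathcal R$ such that
\begin{gather*}
\norm{P_\sigma-Q}<\epsilon\qquad\text{and}\qquad P_\sigma\bigl(\mu=p_\theta\text{ for some }\theta\in\Theta\bigr)=1.
\end{gather*}
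\end{thm}

We first collect some estimates. Define
\begin{gather*}
g_\theta=I(\theta)^{-1}\nabla\ell_\theta,\qquad R_n=\sum_{i=1}^ng_\theta(X_i),\qquad Z_n=\theta+R_n/n.
\end{gather*}

\begin{lem}\label{model}
For each compact $K\subset\Theta$, there are $\delta,c,C>0$ such that, for all $t,u\in K$:
\begin{itemize}
\item[(a)] $c\abs{t-u}\le H(p_t,p_u)\le C\abs{t-u}$ and $D(p_t,p_u)\le C\abs{t-u}^4$. Moreover, $\sum_{A\in\mathcal A}\abs{p_t(A)-p_u(A)}\ge c\abs{t-u}$ for a finite partition $\mathcal A$ depending only on $K$.
\item[(b)] If $\abs{t-u}\le\delta$, then
\begin{gather*}
E_u\abs{g_t}^4\le C,\qquad E_u\abs{g_t-g_u}^2\le C\abs{t-u}^2,\qquad\abs{t+E_ug_t-u}\le C\abs{t-u}^2.
\end{gather*}
\item[(c)] $H^2(Ep_U,p_t)\le C\bigl\{\abs{EU-t}^2+E\abs{U-t}^4\bigr\}$ for every $K$-valued random variable $U$.
\end{itemize}
\end{lem}

\begin{proof}
Cover $K$ by finitely many balls as in (M2), with closures in $\Theta$, and take $\delta$ smaller than a Lebesgue number of the cover. By (M2), the matrix $I$ is $C^1$, $\int g_tp_t=0$, and $\int g_t\nabla p_t^{\top}$ is the identity. Taylor's formula then gives (b), the upper bounds in (a), and
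\begin{gather}\label{taylor}
\bigl\lVert\sqrt{p_u}-\sqrt{p_t}-\langle\nabla\sqrt{p_t},u-t\rangle\bigr\rVert_{L^2(\lambda)}\le C\abs{u-t}^2.
\end{gather}
(The last two statements are trivial for $\abs{t-u}>\delta$.) The quotients $(p_t-p_u)/\abs{t-u}$ form a relatively compact subset of $L^1(\lambda)$ whose closure does not contain 0, by (M1) and (M3). Conditional expectations along a refining sequence of finite partitions generating $\mathcal B$ converge uniformly on this set. This gives $\mathcal A$, and hence the lower bound for $H$.

As to (c), let $s=\sqrt{Ep_U}$ and let $U'$ be an independent copy of $U$. By the Cauchy-Schwarz inequality, pointwise on $S$,
\begin{gather*}
0\le s\bigl(s-E\sqrt{p_U}\bigr)\le\tfrac12E\bigl(\sqrt{p_U}-\sqrt{p_{U'}}\bigr)^2\le2s\,\bigl\{E(p_U^{1/4}-p_{U'}^{1/4})^4\bigr\}^{1/2}.
\end{gather*}
Thus $\int(s-E\sqrt{p_U})^2\le CE\abs{U-t}^4$. It remains to take expectations in \eqref{taylor}.
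\end{proof}

Call a prior {\em smooth} if its density is $\psi^2$, where $\psi$ is $C^1$ with compact support in $\Theta$. For a smooth prior, we fix a compact $K\subset\Theta$ and $\delta$ as in Lemma \ref{model}, in such a way that $K$ contains the $\delta$-neighborhood of the support.

\begin{lem}\label{bayes}
If $\pi$ is smooth, there are $K$-valued estimators $\hat\theta_n=\hat\theta_n(X_1,\ldots,X_n)$ such that
\begin{gather*}
E_Q\Bigl\{\abs{\hat\theta_n-Z_n}^2+\abs{\hat\theta_n-\theta}^4+H^2(\beta_n,p_{\hat\theta_n})\Bigr\}\le Cn^{-4/3}.
\end{gather*}
In particular, condition \eqref{rate} holds.
\end{lem}

\begin{proof}
We use a one-step estimator. Let $n$ be large and $k=\lceil n^{2/3}\rceil$. Choose $\tilde\theta\in K$ whose cell probabilities on $\mathcal A$ are closest to the cell frequencies of $X_1,\ldots,X_k$. By Lemma \ref{model}(a), $E\abs{\tilde\theta-\theta}^4\le Ck^{-2}$. Define
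\begin{gather*}
\theta^*=\tilde\theta+\frac1{n-k}\sum_{i=k+1}^ng_{\tilde\theta}(X_i),\qquad G=\{\abs{\tilde\theta-\theta}\le\delta\}.
\end{gather*}
Conditioning on $(\theta,X_1,\ldots,X_k)$ and using Lemma \ref{model}(b), we obtain
\begin{gather*}
E\bigl(\abs{\theta^*-\theta}^41_G\bigr)\le Ck^{-2},\qquad
E\bigl(\abs{\theta^*-Z_n}^21_G\bigr)\le C\Bigl(\frac1{k^2}+\frac1{kn}+\frac k{n^2}\Bigr).
\end{gather*}
Both bounds are $O(n^{-4/3})$. Let $\hat\theta_n=\theta^*$ if $\theta^*\in K$ and $\hat\theta_n=\tilde\theta$ otherwise. The event $G^c\cup\{\theta^*\notin K\}$ has probability $O(n^{-4/3})$. On it we use $\abs{\hat\theta_n-\theta}\le C$ and $\abs{\hat\theta_n-Z_n}^2\le C(1+\abs{R_n/n}^4)$. Since $E\abs{R_n/n}^4\le Cn^{-2}$, the first two terms are as claimed.

Integration by parts in $\theta$ gives
\begin{gather*}
E(R_n\mid X_1,\ldots,X_n)=-E\bigl\{\psi^{-2}\operatorname{div}(\psi^2I^{-1})\mid X_1,\ldots,X_n\bigr\},
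\end{gather*}
where the divergence acts on rows. The function $\psi^{-2}\operatorname{div}(\psi^2I^{-1})$ belongs to $L^2(\pi)$. Hence the posterior mean of $\theta-Z_n$ has $L^2$-norm $O(1/n)$, and that of $\theta-\hat\theta_n$ has $L^2$-norm $O(n^{-2/3})$. Lemma \ref{model}(c), applied to the posterior, bounds the third term. Finally, $D(\beta_n,p_\theta)\le8H^2(\beta_n,p_{\hat\theta_n})+C\abs{\hat\theta_n-\theta}^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Since $\pi$ is a total variation limit of smooth priors, we may assume that it is smooth. Let $h_n=bN_n^{-1/d}$, where $b$ is so large that $K\cap h_n\mathbb Z^d$ has fewer than $N_n$ points for all large $n$. For $z\in\R^d$, let $[z]_n$ be obtained by rounding each coordinate at random to an adjacent multiple of $h_n$, preserving the mean. Fix a large $n_0$ and set
\begin{gather*}
\omega=n_0^{-1/3}+\sum_{n\ge n_0}nh_n^2.
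\end{gather*}
Then $\omega\to0$ as $n_0\to\infty$. The constants below do not depend on $n_0$.

We define a strategy $\tau\in\mathcal R$. Take a finite partition of $S$ into cells of positive $\lambda$-measure. For $n<n_0$, let $W_n$ be the list of the cells of $X_1,\ldots,X_n$ and $\tau_n=E_Q(\beta_n\mid W_n)$. Let $\bar\theta$ be the $Q$-conditional mean of $\hat\theta_{n_0}$ given the cells of $X_1,\ldots,X_{n_0}$. By martingale convergence, the partition can be chosen so that
\begin{gather}\label{init}
\sum_{n<n_0}E_QH^2(\tau_n,\beta_n)\le\omega\qquad\text{and}\qquad E_Q\abs{\bar\theta-\hat\theta_{n_0}}^2\le n_0^{-2}.
\end{gather}
From time $n_0$ on, we use a rounded natural gradient recursion:
\begin{gather*}
T_{n_0}=[\bar\theta]_{n_0},\qquad T_{n+1}=\Bigl[T_n+\frac{g_{T_n}(X_{n+1})}{n+1}\Bigr]_{n+1}\ \text{ if }T_n\in K,\qquad T_{n+1}=T_n\ \text{ otherwise}.
\end{gather*}
If $T_n\in K$, the state is $T_n$ and $\tau_n=p_{T_n}$. Otherwise, $\tau$ is in a single absorbing state, where it announces $p_{t_0}$ for a fixed $t_0\in K$.

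\medskip
\noindent\textbf{Claim 1:} Under $P_\tau$, $\mu$ belongs to the model a.s. If $n\ge n_0$ and the state $t$ is within $\delta/2$ of the support of $\pi$, then $H^2(\kappa_n(t),p_t)\le Cn^{-2}$.

\medskip
\noindent\textbf{Proof of Claim 1:} Run $\tau$ on its own data from $t\in K$ at time $n$. Then $(T_k)$ is a martingale whose $k$-th increment has $L^4$-norm at most $C(k^{-1}+h_k)$. By Burkholder's inequality, it has a limit $T_\infty$ with mean $t$ and
\begin{gather*}
E\abs{T_\infty-t}^4\le C\Bigl(\sum_{k>n}(k^{-2}+h_k^2)\Bigr)^2\le Cn^{-2}.
\end{gather*}
By Subsection \ref{cid}, $\mu=p_U$ a.s., where $U=T_\infty$ if $T_\infty\in K$ and $U=t_0$ otherwise. If $t$ is within $\delta/2$ of the support, $T_\infty\notin K$ implies $\abs{T_\infty-t}\ge\delta/2$. Hence
\begin{gather*}
\abs{U-T_\infty}\le C\min\bigl\{\abs{T_\infty-t},\abs{T_\infty-t}^2\bigr\}.
\end{gather*}
Thus $\abs{EU-t}\le C/n$ and $E\abs{U-t}^4\le Cn^{-2}$, and Lemma \ref{model}(c) applies.

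\medskip
In the rest of the proof we work under $Q_\tau$. Let $\zeta$ be the first $n\ge n_0$ such that $\abs{T_n-\theta}>n^{-1/3}$, and assume $n_0^{-1/3}\le\delta/2$.

\medskip
\noindent\textbf{Claim 2:} $Q_\tau(\zeta<\infty)\le C\omega$ and $E\sum_{n_0\le n<\zeta}\abs{T_n-Z_n}^2\le C\omega$.

\medskip
\noindent\textbf{Proof of Claim 2:} Let $r_{n+1}$ be the rounding error at time $n+1$. For $n_0\le n<\zeta$,
\begin{gather*}
(n+1)(T_{n+1}-Z_{n+1})-n(T_n-Z_n)=T_n-\theta+(g_{T_n}-g_\theta)(X_{n+1})+(n+1)r_{n+1}.
\end{gather*}
Given $\theta$ and $\F_n$, the right side has mean $O(n^{-2/3})$ and variance $O(n^{-2/3}+n^2h_{n+1}^2)$, by Lemma \ref{model}(b). Hence
\begin{gather*}
\abs{n(T_n-Z_n)-M_n}\le Cn^{1/3}\qquad\text{for }n_0\le n\le\zeta,
\end{gather*}
where $M$ is the martingale, stopped at $\zeta$, which starts from $n_0(T_{n_0}-Z_{n_0})$ and has the centered increments. By \eqref{init} and Lemma \ref{bayes},
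\begin{gather*}
E\abs{M_n}^2\le C\Bigl(n^{2/3}+\sum_{k=n_0}^nk^2h_k^2\Bigr).
\end{gather*}
Dividing by $n^2$ and summing gives the second assertion. If $n_0$ is large, $\zeta=n$ implies $\abs{M_n+R_n}>n^{2/3}/2$. By the H\'ajek-R\'enyi inequality for the martingale $M+R$,
\begin{gather*}
Q_\tau(\zeta<\infty)\le C\,\frac{n_0+n_0^2h_{n_0}^2}{n_0^{4/3}}+C\sum_{n>n_0}\frac{1+n^2h_n^2}{n^{4/3}}\le C\omega.
\end{gather*}

\medskip
We now estimate $\Lambda$. By Claim 1, for $n_0\le n<\zeta$,
\begin{gather*}
a_n\le C\bigl\{n^{-2}+\abs{T_n-Z_n}^2+\abs{Z_n-\hat\theta_n}^2+H^2(p_{\hat\theta_n},\beta_n)\bigr\}.
\end{gather*}
Hence $E\sum_{n_0\le n<\zeta}a_n\le C\omega$.

Next, $(W_1,\ldots,W_{n_0})$ has the same law under $P_\tau$ and $Q_\tau$. Therefore, for $n<n_0$, the pair $(\kappa_n,\tau_n)$ is the $Q_\tau$-conditional mean of $(\kappa_{n_0},\beta_{n_0})$ given $W_n$. By convexity,
\begin{gather*}
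EH^2(\kappa_n,\tau_n)\le EH^2(\kappa_{n_0},\beta_{n_0})\le C(n_0^{-4/3}+h_{n_0}^2).
\end{gather*}
The last step uses Claim 1, \eqref{init} and Lemma \ref{bayes} on the event $\{\abs{T_{n_0}-\theta}\le\delta/2\}$, whose complement has probability at most $CE\{\abs{T_{n_0}-\hat\theta_{n_0}}^2+\abs{\hat\theta_{n_0}-\theta}^4\}$. Together with \eqref{init}, this gives $E\sum_{n<n_0}a_n\le C\omega$.

Thus $\Lambda\to0$ in probability as $n_0\to\infty$. Lemma \ref{repair} gives $\Delta(\tau^*)\to0$, and Lemma \ref{pure} provides a pure strategy. Neither step changes the law of $\mu$.
\end{proof}

\section{Singularity below the threshold}

The converse of Theorem \ref{main2} needs a condition which excludes discrete scores:
\begin{itemize}
\item[(M4)] for almost every $\theta$ there is $l\ge1$ such that the law of $R_l$ under $p_\theta^\infty$ is not singular with respect to Lebesgue measure on $\R^d$.
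\end{itemize}

\begin{thm}\label{main3}
Suppose (M1)-(M4) hold.
\begin{itemize}
\item[(a)] If $\sum_nnN_n^{-2/d}=\infty$, then $P_\tau$ and $Q_\tau$ are singular for every $\tau\in\mathcal R$.
\item[(b)] If $\sigma$ is pure, $\W_1$ is finite and $P_\sigma$ is exchangeable, then $P_\sigma$ and $Q$ are singular.
\end{itemize}
\end{thm}

The proof rests on the fact that a nondegenerate martingale cannot spend its time on a small set. The next lemma is a discrete analogue of Krylov's estimate \cite[Chap.\ 2]{KR}. We prove it with the maximal covariance functional, familiar from martingale transport \cite{BBHK}.

\begin{lem}\label{krylov}
Let $(M_k,\F_k)_{0\le k\le n}$ be a martingale in $[-2,2]^d$, let $a>0$, and let $G_k\in\F_k$ be events such that, for each $v\in\R^d$,
\begin{gather*}
E\bigl(\abs{\langle v,M_{k+1}-M_k\rangle}\mid\F_k\bigr)\ge a\abs v\qquad\text{a.s.\ on }G_k.
\end{gather*}
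If $\mathcal C$ is a finite Borel partition of $[-2,2]^d$ into sets of diameter at most $a/(8d)$, then
\begin{gather*}
\sum_{k<n}\sum_{B\in\mathcal C}P(G_k,\,M_k\in B)^{1+1/d}\le C/a,
\end{gather*}
where $C$ depends only on $d$.
\end{lem}

\begin{proof}
We first note that, if $\xi$ and $\eta$ are centered random vectors and $E\abs{\langle v,\xi\rangle}\ge a'\abs v$ for all $v$, they can be coupled so that
\begin{gather}\label{couple}
E\langle\xi,\eta\rangle\ge a'E\abs\eta/(4d).
\end{gather}
Take $i$ with $E\abs{\eta_i}\ge E\abs\eta/d$. Let $\chi(\eta)$ be $\frac12\operatorname{sign}\eta_i$ minus its mean, and let $v=E\{\chi(\eta)\eta\}$, so that $\abs v\ge E\abs\eta/(2d)$. Let $\phi(\xi)$ be $\frac12\operatorname{sign}\langle v,\xi\rangle$ minus its mean. The coupling with density $1+\phi\chi$ with respect to the product law has $E\langle\xi,\eta\rangle=\frac12E\abs{\langle v,\xi\rangle}$, and \eqref{couple} follows.

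Let $\Psi_k$ be the maximum of $E\langle M_k,V\rangle$ over all couplings in which $V$ is uniform on the unit ball. Then $0\le\Psi_k\le2\sqrt d$. Fix $k$ and realize an optimal $V$ as a function of $M_k$ and an independent random variable. Then $E(M_{k+1}\mid\F_k,V)=M_k$, so that $E\langle M_{k+1},V\rangle=\Psi_k$.

Consider an event $A=G_k\cap\{M_k\in B\}$ of positive probability. Write $E_A$ for expectation given $A$, and let $\bar M=E_AM_k=E_AM_{k+1}$, $\bar V=E_AV$ and $s=E_A\abs{V-\bar V}$. Since $\abs{M_k-\bar M}\le a/(8d)$ on $A$,
\begin{gather*}
E_A\langle M_{k+1},V\rangle\le\langle\bar M,\bar V\rangle+\frac{as}{8d}\qquad\text{and}\qquad E_A\abs{\langle v,M_{k+1}-\bar M\rangle}\ge\frac{3a}4\abs v.
\end{gather*}
By \eqref{couple}, we can recouple $M_{k+1}$ and $V$ on $A$, keeping their conditional laws, so that $E_A\langle M_{k+1},V\rangle$ increases by at least $as/(16d)$. The density of $V$ given $A$ is at most $C/P(A)$, and so $s\ge cP(A)^{1/d}$. Recoupling on all these disjoint events yields
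\begin{gather*}
\Psi_{k+1}-\Psi_k\ge c\,a\sum_{B\in\mathcal C}P(G_k,\,M_k\in B)^{1+1/d}.
\end{gather*}
It remains to sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
(a) Suppose $P_\tau$ and $Q_\tau$ are not singular. Since $\pi$ is absolutely continuous with respect to a countable mixture of smooth priors, the same is true for some smooth prior. So we may assume that $\pi$ is smooth. By Lemma \ref{hell}(b), $\sum_nH^2(\tau_n,\beta_n)<\infty$ with positive $Q_\tau$-probability.

Let $t_n(w)$ minimize $H(\tau_n(w),p_t)$ over $t\in K$. By Lemma \ref{model}(a), $\abs{t_n(W_n)-\hat\theta_n}\le CH(\tau_n,p_{\hat\theta_n})$. Define
\begin{gather*}
e_n=\sqrt n\,\bigl(t_n(W_n)-Z_n\bigr).
\end{gather*}
By Lemma \ref{bayes}, there is a set $\Theta_0\subset K$ of positive Lebesgue measure on which (M4) holds and
\begin{gather*}
Q_\tau\Bigl(\sum_n\abs{e_n}^2/n<\infty\Bigm|\theta\Bigr)>0.
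\end{gather*}
From now on, $n=2^j$. For an integer $L$, let
\begin{gather*}
\W_k^L=\bigl\{w\in\W_k:\abs{t_k(w)-\theta}\le L/\sqrt n\bigr\},\qquad u_j(\theta,L)=n^{-1-d/2}\sum_{k=n}^{2n}\operatorname{card}\W_k^L.
\end{gather*}

\medskip
\noindent\textbf{Claim:} For each $\theta\in\Theta_0$, there is $L$ such that $\sum_j(1+u_j(\theta,L))^{-2/d}<\infty$.

\medskip
\noindent\textbf{Proof of the Claim:} Fix $\theta$ and write $P=Q_\tau(\cdot\mid\theta)$. Constants may depend on $\theta$ and $\tau$ but not on $j$, which is taken large. Choose $b$ such that the decreasing events
\begin{gather*}
A_j=\Bigl\{\sum_{k\le2^j}\abs{e_k}^2/k\le b\Bigr\}
\end{gather*}
satisfy $\gamma:=\inf_jP(A_j)>0$. Define
\begin{gather*}
\epsilon_j=\frac1n\sum_{k=n}^{4n}E\bigl\{(1\wedge\abs{e_k}^2)1_{A_j}\bigr\}.
\end{gather*}
Then
\begin{gather*}
\epsilon_j\le4E\Bigl\{1_{A_{j+2}}\sum_{k=n}^{4n}\abs{e_k}^2/k\Bigr\}+4P(A_j\setminus A_{j+2}),
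\end{gather*}
so that $\sum_j\epsilon_j<\infty$. It suffices to prove $\epsilon_j\ge c(1+u_j)^{-2/d}$.

\medskip
\noindent{\em Two martingales.} Take $n'\in[2n,4n]$ such that $E\{(1\wedge\abs{e_{n'}}^2)1_{A_j}\}\le\epsilon_j$. Let $F(z)=(\arctan z_1,\ldots,\arctan z_d)$ and, for $n\le k\le n'$,
\begin{gather*}
M_k=E\Bigl\{F\bigl(\sqrt{n'}\,(t_{n'}(W_{n'})-\theta)\bigr)\Bigm|\F_k\Bigr\},\qquad U_k=E\bigl\{F(R_{n'}/\sqrt{n'})\mid\F_k\bigr\}.
\end{gather*}
Since the data are i.i.d.\ under $P$, we have $M_k=f_k(W_k)$ for a deterministic function $f_k$. Also, $U_k=F_k(R_k/\sqrt{n'})$, where $F_k(z)=EF\bigl(z+(R_{n'}-R_k)/\sqrt{n'}\bigr)$. The $i$-th coordinate of $F_k$ depends only on $z_i$, and its first two derivatives are bounded by 1. By Chebyshev's inequality, its first derivative is bounded away from 0 on bounded sets, uniformly in $j$ and $k$.

Take $l$ as in (M4). For $n\le k\le2n-l$, define
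\begin{gather*}
\xi_k=(M_{k+l}-M_k)-(U_{k+l}-U_k),\qquad s_k=E\bigl\{n\abs{\xi_k}^2+1_{\{\abs{e_{k+l}}>1\}}\mid\F_k\bigr\}.
\end{gather*}
All sums over $k$ below are over this range. Since $\abs{M_{n'}-U_{n'}}\le C(1\wedge\abs{e_{n'}})$ and $A_j\in\F_n$, orthogonality of martingale increments gives
\begin{gather}\label{cost}
\sum_kE(s_k1_{A_j})\le Cn\epsilon_j.
\end{gather}

\medskip
\noindent{\em The martingale $M$ is spread out.} Choose an integer $L>2$, independent of $j$, such that $P(\abs{R_k}>(L-2)\sqrt n)\le\gamma/4$ for $k\le2n$. By Taylor's formula, $U_{k+1}-U_k$ equals $\nabla F_{k+1}(R_k/\sqrt{n'})\,g_\theta(X_{k+1})/\sqrt{n'}$, up to an error of conditional $L^1$-norm $O(1/n)$. By (M3), there is $a>0$ such that, on $\{\abs{R_k}\le(L-2)\sqrt n\}$,
\begin{gather*}
E\bigl(\abs{\langle v,U_{k+1}-U_k\rangle}\mid\F_k\bigr)\ge2a\abs v/\sqrt n\qquad\text{for all }v.
\end{gather*}
Let
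\begin{gather*}
G_k=A_j\cap\bigl\{\abs{R_k}\le(L-2)\sqrt n,\ s_k\le a^2\bigr\}.
\end{gather*}
The next increment of $M-U$ has conditional second moment at most $s_k/n$. Hence $M$ satisfies the assumption of Lemma \ref{krylov} on $G_k$, with constant $a/\sqrt n$. Partition $[-2,2]^d$ into the least number of equal cubes $B$ of diameter at most $a/(8d\sqrt n)$, and let $q_{k,B}=P(G_k,\,M_k\in B)$. By \eqref{cost}, Markov's inequality and Lemma \ref{krylov},
\begin{gather}\label{spread}
\sum_{k,B}q_{k,B}\ge\gamma n/2\qquad\text{and}\qquad\sum_{k,B}q_{k,B}^{1+1/d}\le C\sqrt n.
\end{gather}

\medskip
\noindent{\em Few states force a rounding error.} By (M4), there is a bounded Borel set $J\subset\R^d$, of positive measure, on which the law of $R_l$ dominates a positive multiple of Lebesgue measure. Work on $G_k$ and suppose $R_{k+l}-R_k=x\in J$. Then $U_{k+l}-U_k=\varphi_k(x)/\sqrt n$, where the map $\varphi_k$ is $\F_k$-measurable. By the properties of $F_{k+l}$,
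\begin{gather*}
\abs{\varphi_k(x)}\le C_0\qquad\text{and}\qquad\abs{\varphi_k(x)-\varphi_k(x')}\ge c\abs{x-x'}\qquad\text{for }x,x'\in J.
\end{gather*}
If in addition $\abs{e_{k+l}}\le1$, then $W_{k+l}\in\W_{k+l}^L$, so that $M_{k+l}$ belongs to the finite set $V_k=f_{k+l}(\W_{k+l}^L)$.

Let $y_{k,B}$ be 1 plus the number of points of $V_k$ within distance $(C_0+1)/\sqrt n$ of $B$. There are $O(n^{d/2})$ cubes, and each point is counted for $O(1)$ of them. Hence
\begin{gather}\label{count}
\sum_{k,B}y_{k,B}\le Cn^{1+d/2}(1+u_j).
\end{gather}
Suppose $M_k\in B$ and $0<\rho\le1$. The points $x\in J$ for which $M_k+\varphi_k(x)/\sqrt n$ is within $\rho/\sqrt n$ of $V_k$ are covered by $y_{k,B}$ sets of diameter at most $C\rho$. If $\rho=c\,y_{k,B}^{-1/d}$ with $c$ small, they fill at most half of $J$. For every other $x\in J$, either $\abs{e_{k+l}}>1$ or $\sqrt n\,\abs{\xi_k}>\rho$. Thus $s_k\ge c\,y_{k,B}^{-2/d}$ on $G_k\cap\{M_k\in B\}$, and \eqref{cost} gives
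\begin{gather}\label{round}
\sum_{k,B}q_{k,B}\,y_{k,B}^{-2/d}\le Cn\epsilon_j.
\end{gather}

By H\"older's inequality, omitting the indices,
\begin{gather*}
\Bigl(\sum q\Bigr)^{3+2/d}\le\Bigl(\sum q\,y^{-2/d}\Bigr)\Bigl(\sum q^{1+1/d}\Bigr)^2\Bigl(\sum y\Bigr)^{2/d}.
\end{gather*}
Inserting \eqref{spread}-\eqref{round}, we get $n^{3+2/d}\le Cn^{3+2/d}\epsilon_j(1+u_j)^{2/d}$. This proves the Claim.

\medskip
By the Claim, there are a single $L$ and a set $\Theta_1\subset\Theta_0$ of positive measure on which $\sum_j(1+u_j(\theta,L))^{-2/d}$ is bounded. A given state belongs to $\W_k^L$ only when $\theta$ lies in a ball of radius $L/\sqrt n$. Hence $\int u_j(\theta,L)\,d\theta\le CN_{2n}n^{-d}$ for large $j$. By Jensen's inequality on $\Theta_1$,
\begin{gather*}
\sum_j\bigl(1+C\,2^{-jd}N_{2^{j+1}}\bigr)^{-2/d}<\infty.
\end{gather*}
Therefore $\sum_j4^jN_{2^j}^{-2/d}<\infty$. Since $(N_n)$ is nondecreasing, $\sum_nnN_n^{-2/d}<\infty$. This proves (a).

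\medskip
(b) Let $A_1,\ldots,A_r$ be the level sets of $x\mapsto W_1(x)$ with positive $\sigma_0$-measure, and let $\nu$ be the directing random measure of $P_\sigma$. Given $W_1$, the sequence $(X_2,X_3,\ldots)$ is independent of $X_1$, and so is $\nu$. Hence
\begin{gather*}
\nu=P_\sigma(X_1\in\cdot\mid\nu)=\sum_i\nu(A_i)\,\sigma_0(\cdot\mid A_i)\qquad\text{a.s.}
\end{gather*}
If $P_\sigma$ and $Q$ are not singular, $p_\theta$ has this form for all $\theta$ in a set $\Theta_1$ of positive measure. For $t,\theta\in\Theta_1$, the function $\ell_t-\ell_\theta$ is a.e.\ constant on each $A_i$. Thus, at each Lebesgue density point $\theta\in\Theta_1$, the score $\nabla\ell_\theta$ takes finitely many values a.e. This contradicts (M4).
\end{proof}

\begin{ex}\textbf{(Models for continuous data).}
Let $S$ be a connected open subset of a Euclidean space, let $\lambda$ be equivalent to Lebesgue measure, and suppose $x\mapsto\nabla\ell_\theta(x)$ is $C^1$. Then (M4) follows from (M1)-(M3). In fact, the ranges of the Jacobians of this map span $\R^d$, for otherwise some nontrivial combination of the scores would be constant, and hence zero. So $R_d$ is a submersion on a nonempty open subset of $S^d$.

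In particular, Theorems \ref{main2} and \ref{main3} apply to the normal, Cauchy, Student and logistic location and location-scale families. For the Cauchy location model, with any prior density, $Q$ is a total variation limit of c.i.d.\ laws using $n(\log n)^b$ states whenever $b>1/2$. With $n(\log n)^{1/2}$ states, every strategy is singular with respect to $Q$.
\end{ex}

\begin{ex}\textbf{(Dirichlet-like sequences).}
Condition (M4) cannot be dropped. Fix a partition of $S$ into $d+1$ cells of positive $\lambda$-measure, let $A(x)$ be the cell containing $x$, and take
\begin{gather*}
\sigma_n=\frac{c\,\lambda+\sum_{i=1}^n\lambda\bigl(\cdot\mid A(X_i)\bigr)}{n+c}.
\end{gather*}
This is the Dirichlet-like strategy of \cite{BDLPR} for a constant partition. It is the Bayesian strategy for a Dirichlet prior on a $d$-dimensional histogram model, and it has $N_n=\binom{n+d}{d}$ states. Thus $P_\sigma=Q$, although the series diverges and $P_\sigma$ is exchangeable.
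\end{ex}

\section{Some questions for future work}

\begin{itemize}
\item We do not know whether condition \eqref{rate} is needed for the existence of a c.i.d.\ strategy close to $Q$ with the same states as $\tau$. Lemma \ref{hardy} does not use it. It only controls the information lost through the replaced observations.

\item Theorem \ref{main1} assumes closeness in relative entropy. In regular parametric models, by Theorems \ref{main2} and \ref{main3}, a single nonsingular strategy already yields c.i.d.\ approximations within the same asymptotic memory bound. A nonparametric statement of this strength is open.

\item Our bounds concern memory at large times, not arithmetic operations. The predictive $\kappa_n$ is explicit in Example \ref{stable}, but in general it is an expectation, to be computed by predictive resampling. It would be useful to know when (i) can be enforced exactly at a bounded cost per observation.
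\end{itemize}

\end{document}
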